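# Optimal computable error bounds for strongly monotone vector inverse mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately an efficient method can bound the distance from a feasible point to the solution set of a vector inverse mixed variational inequality. The constraint set is fixed, the convex terms are Lipschitz, the mappings form Lipschitz strongly monotone couples, and the number of criteria is part of the input.

We attach a function $\Psi(\delta,\gamma)$ to every class of couples that has uniform constants, is closed under direct sums and rescaling, and contains a linear couple on the line. Suppose that some solution lies within distance $\delta$ of the point and has complementarity slack at most $\gamma$ there. One cutting-plane method, the same for all classes, then certifies any distance bound above $\Psi(\delta,\gamma)$ with polynomially many scalar subproblems. A bound below $\Psi(\delta,\gamma)$ requires exponentially many subproblems when $\gamma>0$ and the constraint set is a black box. Under a rationality condition on the class, certifying such a bound is NP-hard for explicit polyhedra.

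For the class of all couples with given constants, an explicit gap function attains $\Psi$. It also gives error bounds for moving sets under a projection condition. Finally, its square-root loss is unavoidable in polynomial time even for two criteria, unless P = NP.

**MSC:** 49J40; 90C29; 90C33; 68Q17

**Keywords:** Vector inverse mixed quasi-variational inequality; Gap function; Error bound; Cutting-plane method; Hardness of approximation

## 1 Introduction

Vector variational inequalities (VVI), introduced by Giannessi [1], describe equilibria under several criteria and contain the optimality conditions of multiobjective optimization. Inverse variational and quasi-variational inequalities [2, 3] arise when the response of a system is regulated, as in road pricing. Wang et al. [4] combined these models into the vector inverse mixed quasi-variational inequality (VIMQVI).

A gap function gives a good stopping rule if it is cheap to evaluate and close to the distance to the solution set. For a strongly monotone Lipschitz scalar problem both demands can be met: the natural residual and the square root of the D-gap function are within constant factors of that distance [5]. For vector problems, error bounds were obtained by Charitha et al. [6], Tanabe et al. [7] and Han [8], among others. The bounds in [4] assume that the component problems share a solution, which on a fixed constraint set reduces the solution set to one point. In general the solution set is nonconvex, and optimization over Pareto sets is NP-hard; see Roy et al. [9] and their references. These results leave open how good an efficiently computable error bound can be.

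In this paper we answer that question for fixed constraint sets, with the number $m$ of criteria part of the input. The answer depends on the distance $\delta$ to a solution and on the complementarity slack $\gamma$ of that solution at the given point. For a class $\mathcal F$ of couples that is admissible in the sense of Definition 4.1, put

$$
\Psi(\delta,\gamma)=\sup\big\{\|x-z\|:\ (G,h)\in\mathcal F,\ \|x'-z\|\le\delta,\ \langle G(x)-G(x'),h(x)-h(z)\rangle\le\gamma\big\}. \tag{1}
$$

This three-point quantity is the exact threshold.

- For Lipschitz convex terms, a method that does not know $\mathcal F$, $\delta$ or $\gamma$ attains $\Psi$ to any accuracy. It solves a number of scalar problems that is linear in $m$, up to a logarithmic factor (Theorem 4.1).
- Any improvement is NP-hard, provided the class can be approximated by rational piecewise affine members (Theorem 4.2).
- For $\gamma>0$, any improvement needs exponentially many queries to a black-box constraint set, with no complexity assumption (Theorem 4.3).

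Corollary 1 evaluates $\Psi$ for the couples used in [4], for smooth strongly convex multiobjective problems, and, at zero slack, for translated moving sets. In the first case the threshold is attained by the gap function of Section 3, which also gives an error bound for VIMQVI without a common solution. Section 5 shows that, unless P = NP, the two-sided estimates of the scalar theory have no polynomial-time counterpart even for $m=2$.

Several ingredients come from earlier work. Scalarization of VVI is classical [10]. Our gap function is a vector analogue of the normalized duality gap of Applegate et al. [11]. Cutting planes were applied to variational inequalities by Lüthi [12] and Anagnostides et al. [13]; ours act on the weights. The encoding of Label Cover by linear equations follows Arora et al. [14], and hiding a cap of a convex body is a standard device for oracle bounds (cf. [15]). Section 5 adapts a lifting due to Matsui [16].

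## 2 Preliminaries

Let $K:\mathbb R^n\to2^{\mathbb R^n}$ have nonempty closed convex values, let $F_1,\dots,F_m,h:\mathbb R^n\to\mathbb R^n$, and let $T=(f_1,\dots,f_m)$ consist of finite convex functions. A point $z$ is *feasible* if $h(z)\in K(z)$. The problem VIMQVI asks for a feasible $x$ such that

$$
\big(\langle F_i(x),y-h(x)\rangle+f_i(y)-f_i(h(x))\big)_{i=1}^m\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K(x).
$$

We write $d(z)$ for the Euclidean distance from $z$ to its solution set. A *gap function* is nonnegative on the feasible points and vanishes exactly at the solutions.

Let $\Delta$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Delta$ put $F_\lambda=\sum\lambda_iF_i$ and $f_\lambda=\sum\lambda_if_i$. For $\rho>0$, the generalized $f$-projection [17] is

$$
\Pi^f_Cw=\operatorname{argmin}_{y\in C}\{\tfrac12\|y-w\|^2+\rho f(y)\}.
$$

Our standing assumption is the following.

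**(A)** Each $F_i$ is $L$-Lipschitz, $h$ is $l$-Lipschitz, and each $(F_i,h)$ is a strongly monotone couple with modulus $\mu>0$:

$$
\langle F_i(x)-F_i(x'),h(x)-h(x')\rangle\ge\mu\|x-x'\|^2,\qquad\forall x,x'.
$$

**Lemma 2.1** *For $\lambda\in\Delta$ and $u\in\mathbb R^n$ there is a unique point $x=x_\lambda(u)$ with $h(x)\in K(u)$ and*

$$
\langle F_\lambda(x),y-h(x)\rangle+f_\lambda(y)-f_\lambda(h(x))\ge0,\qquad\forall y\in K(u). \tag{2}
$$

*A point $x$ solves VIMQVI if and only if $x=x_\lambda(x)$ for some $\lambda\in\Delta$.*

*Proof* By (A), $\|h(x)-h(x')\|\ge(\mu/L)\|x-x'\|$. The range of $h$ is therefore closed, and it is open by invariance of domain. Hence $h$ is a bi-Lipschitz bijection. In the variable $h(x)$, problem (2) is a mixed variational inequality with the strongly monotone Lipschitz mapping $F_\lambda\circ h^{-1}$, so it has a unique solution.

If $x$ solves VIMQVI, the vectors in its definition, augmented by $\mathbb R^m_+$, form a convex set disjoint from $-\operatorname{int}\mathbb R^m_+$. Separation gives $\lambda$. The converse is immediate. □

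When $K\equiv C$ is fixed we write $x_\lambda$. The solution set is then $\{x_\lambda:\lambda\in\Delta\}$.

**Definition 2.1** The *slack* of $\lambda$ at a feasible point $z$ is

$$
\gamma_\lambda(z)=\langle F_\lambda(x),h(z)-h(x)\rangle+f_\lambda(h(z))-f_\lambda(h(x)),\qquad x=x_\lambda(z).
$$

By (2), the slack is nonnegative. For $T=0$ and a polyhedral set, it is the sum of the Lagrange multipliers at $x$ times the corresponding constraint slacks at $h(z)$. It then vanishes whenever every constraint active at $h(x)$ is active at $h(z)$.

An instance of *Label Cover* consists of a bipartite graph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e=(u,w)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $w$.

**Lemma 2.2** ([18, 19]) *For every $\tau>0$ there is a finite alphabet for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\tau$ of them.*

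## 3 Trust-region gap functions

For a feasible $z$ and $t\ge0$, define

$$
\phi(z,t)=\max_{\substack{y\in K(z)\\ \|y-h(z)\|\le lt}}\ \min_{1\le i\le m}\big\{\langle F_i(z),h(z)-y\rangle+f_i(h(z))-f_i(y)\big\},
$$

$$
r(z)=\inf\{t>0:\ \phi(z,t)\le\mu t^2\}.
$$

The function $\phi(z,\cdot)$ is nonnegative, concave and zero at $0$. Thus $\phi(z,t)/t$ is nonincreasing, and $r(z)$ can be found by bisection, with one convex program per step.

**Theorem 3.1** *The function $r$ is a gap function for VIMQVI.*

*Proof* A feasible $z$ is a solution exactly when $\phi(z,\cdot)\equiv0$, which implies $r(z)=0$. Conversely, if $r(z)=0$, then $\phi(z,t)/t\to0$ as $t\downarrow0$. Since this quotient is nonnegative and nonincreasing, it vanishes identically. □

For moving sets we impose a projection condition of the type used in [4] on all weighted sums.

**(B)** There are $\rho>0$ and $k\ge0$ such that $q:=k(\rho L+l)/(\rho\mu)<1$ and

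$$
\|\Pi^{f_\lambda}_{K(u)}w-\Pi^{f_\lambda}_{K(v)}w\|\le k\|u-v\|,\qquad\forall\lambda\in\Delta,\ u,v,w\in\mathbb R^n.
$$

A fixed set satisfies (B) with $k=q=0$. Let $\Psi_0(\delta,\gamma)$ be the largest root of $\mu t^2=Ll\delta t+\gamma$:

$$
\Psi_0(\delta,\gamma)=\frac{Ll\delta+\sqrt{L^2l^2\delta^2+4\mu\gamma}}{2\mu}\le\frac{Ll}{\mu}\delta+\sqrt{\frac\gamma\mu}. \tag{3}
$$

**Theorem 3.2** *Assume (A) and (B). Then each map $x_\lambda(\cdot)$ has a unique fixed point $x_\lambda$, and for every feasible $z$ and every $\lambda\in\Delta$,*

$$
(1-q)\,d(z)\le r(z)\le\Psi_0\big((1+q)\|z-x_\lambda\|,\ \gamma_\lambda(z)\big).
$$

*Proof* Let $x=x_\lambda(u)$, $x'=x_\lambda(v)$ and $w=h(x)-\rho F_\lambda(x)$. Then $h(x)=\Pi^{f_\lambda}_{K(u)}w$, so $\Pi^{f_\lambda}_{K(v)}w=h(x)+e$ with $\|e\|\le k\|u-v\|$. Test the optimality condition of the latter projection with $h(x')$, and test (2) for $x'$ with $h(x)+e$. Together they give

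$$
\langle e+\rho(F_\lambda(x)-F_\lambda(x')),\ h(x)-h(x')+e\rangle\le0.
$$

Hence $\rho\mu\|x-x'\|\le(\rho L+l)\|e\|$, and $x_\lambda(\cdot)$ is a $q$-contraction. Its fixed point satisfies

$$
(1-q)\|z-x_\lambda\|\le\|z-x_\lambda(z)\|\le(1+q)\|z-x_\lambda\|. \tag{4}
$$

Put $D_\lambda(y)=\langle F_\lambda(z),h(z)-y\rangle+f_\lambda(h(z))-f_\lambda(y)$, and let $t>r(z)$. By the minimax theorem there is a $\lambda$ such that $D_\lambda(y)\le\mu t^2$ for all $y\in K(z)$ with $\|y-h(z)\|\le lt$. Let $x=x_\lambda(z)$ and $\delta=\|z-x\|$. By (A),

$$
D_\lambda(h(x))\ge\mu\delta^2+\gamma_\lambda(z)\ge\mu\delta^2.
$$

If $\delta>t$, the point $y=h(z)+(t/\delta)(h(x)-h(z))$ is allowed, and concavity gives $D_\lambda(y)\ge\mu t\delta>\mu t^2$. Thus $\delta\le t$, and (4) yields the first inequality.

Now let $\lambda$ be arbitrary, with $x$ and $\delta$ as above. For every allowed $y$, (2) gives

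$$
D_\lambda(y)\le\langle F_\lambda(z)-F_\lambda(x),h(z)-y\rangle+\gamma_\lambda(z)\le Ll\delta t+\gamma_\lambda(z).
$$

Hence $r(z)\le\Psi_0(\delta,\gamma_\lambda(z))$, and (4) yields the second inequality. □

**Remark 3.1** The order of the maximum and the minimum in $\phi$ matters. For $F_1(x)=x$, $F_2(x)=x-1$, $h=\mathrm{id}$, $T=0$ and $K\equiv\mathbb R$, the solution set is $[0,1]$. The smallest component residual, used in [4], vanishes only at $0$ and $1$.

## 4 Optimal error bounds

In this section $K\equiv C$ is fixed. This covers moving sets $K(x)=c(x)+C$ with $T=0$, after replacing $h$ by $h-c$, provided (A) holds for the new couples.

**Definition 4.1** A class $\mathcal F$ of couples $(G,h)$, each acting on some $\mathbb R^p$, is *admissible* if:

(i) all members satisfy (A) with the same constants $\mu,L,l$;

(ii) it is closed under direct sums and under the rescalings $(G(t\,\cdot)/t,\ h(t\,\cdot)/t)$, $t>0$;

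(iii) it contains a couple $(s\mapsto\alpha s,\ s\mapsto\beta s)$ on $\mathbb R$ with $\alpha,\beta>0$.

It is *effective* if, in addition, $\alpha$ and $\beta$ are rational and every member is a pointwise limit of members that are piecewise affine with rational data.

A problem *belongs to* $\mathcal F$ if every $(F_\lambda,h)$ is in $\mathcal F$ up to an additive constant in $F_\lambda$. Define $\Psi$ by (1). We call $(G,h,x,x',z)$ a *configuration*, and the inner product in (1) its *value*.

**Definition 4.2** Fix $0<\delta\le R$ and $\gamma\ge0$. Given a problem belonging to $\mathcal F$ and a feasible point $z$, the task $\mathrm{Gap}(\delta,\gamma,R)$ is to distinguish the following cases.

- *Near:* some $\lambda\in\Delta$ has $\|x_\lambda-z\|\le\delta$ and $\gamma_\lambda(z)\le\gamma$.
- *Far:* $d(z)>R$.

Any valid upper bound on $d(z)$ that is at most $R$ on all Near instances solves this task.

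**Lemma 4.1** *Let $\mathcal F$ be admissible.*

*(i) On $\{\delta>0,\gamma\ge0\}$, the function $\Psi$ is continuous and nondecreasing in each variable, and $\delta\le\Psi\le\Psi_0$.*

*(ii) If $\delta\le R<\Psi(\delta,\gamma)$, there is a configuration of value exactly $\gamma$ with $\|x-z\|>R$ and $\|x'-z\|<\delta$. If $\mathcal F$ is effective and $\gamma$ is rational, it can be chosen piecewise affine with all data rational.*

*Proof* Monotonicity is clear, and $x=x'$ gives $\Psi\ge\delta$. Inserting $G(z)$ shows that the value is at least $\mu\|x-z\|^2-Ll\delta\|x-z\|$. Hence $\Psi\le\Psi_0$.

Two operations act on configurations. Rescaling divides distances by $t$ and the value by $t^2$. Appending the one-dimensional couple, with coordinates $(x,x',z)=(0,s',s)$, adds $\alpha\beta ss'$ to the value. It increases $\|x'-z\|$ by at most $|s-s'|$ and does not decrease $\|x-z\|$. Appending with $s'=-s$ and then rescaling gives

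$$
\Psi(\delta',\gamma')\le\max\Big\{1,\ \frac{\delta'+2\sqrt{(\gamma'-\gamma)_+/(\alpha\beta)}}{\delta}\Big\}\,\Psi(\delta,\gamma).
$$

This inequality, together with the one obtained by exchanging the two pairs, proves continuity.

For (ii), choose $\delta_1<\delta$ with $R<\Psi(\delta_1,\gamma)$. For any $\eta>0$ there is a configuration with $\|x-z\|>R$, $\|x'-z\|\le\delta_1+\eta$ and value $v\le\gamma+\eta$. In the effective case it may be taken rational. Since $\gamma-v\ge-\eta$, there are $s,s'$ with

$$
\alpha\beta ss'=\gamma-v,\qquad |s-s'|\le3\sqrt{\eta/(\alpha\beta)}.
$$

Indeed, if $v\ne\gamma$, take a rational $s$ close to $\sqrt{|\gamma-v|/(\alpha\beta)}$ and solve for $s'$; otherwise take $s=s'=0$. Append these coordinates, with $\eta$ small. □

### 4.1 A cutting-plane error bound

Assume here that the $f_i$ are Lipschitz. Let $B\ge2$ be a known upper bound for $L$, $l$, $1/\mu$, all $\|F_i(z)\|$ and the Lipschitz constants of the $f_i$.

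**Theorem 4.1** *There is a method that, given a feasible $z$ and $\varepsilon\in(0,1)$, solves $O(m\log(B/\varepsilon))$ problems (2) to accuracy $\varepsilon/B^{O(1)}$ and returns a number $U$ such that*

$$
d(z)\le U\le\Psi\big(\|x_\nu-z\|+\varepsilon,\ \gamma_\nu(z)+2\varepsilon\big)+\varepsilon \tag{5}
$$

*for every $\nu\in\Delta$ and every admissible class to which the problem belongs. A variant solves $O(m^2\log(mB/\varepsilon))$ such problems and, apart from them and the evaluation of the data, runs in polynomial time.*

*In particular, both versions solve $\mathrm{Gap}(\delta,\gamma,R)$ with a fixed $\varepsilon$ whenever $R>\Psi(\delta,\gamma)$.*

*Proof* The case $m=1$ is trivial. Define $g(x)\in\mathbb R^m$ by

$$
g_i(x)=\langle F_i(x),h(x)-h(z)\rangle+f_i(h(x))-f_i(h(z)).
$$

Then $\langle\lambda,g(x_\lambda)\rangle=-\gamma_\lambda(z)\le0$. Testing (2) for $x_\nu$ with $y=h(x_\lambda)$ gives

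$$
\langle\nu-\lambda,g(x_\lambda)\rangle\ge\langle\nu,g(x_\lambda)\rangle\ge\langle F_\nu(x_\lambda)-F_\nu(x_\nu),h(x_\lambda)-h(z)\rangle-\gamma_\nu(z). \tag{6}
$$

Testing (2) with $h(z)$ gives $\|x_\lambda-z\|\le2Bl/\mu$. Adding the inequalities (2) for $\lambda$ and $\nu$ gives

$$
\|x_\lambda-x_\nu\|\le\frac l\mu\Big(\max_i\|F_i(x_\nu)\|+B\Big)\|\lambda-\nu\|_1.
$$

On the ball of radius $2B^3+1$ about $z$, each $g_i$ has size and Lipschitz constant $B^{O(1)}$. Hence $x_\lambda$ and $\gamma_\lambda(z)$ are $H$-Lipschitz in $\lambda$ for the $\ell_1$-norm, with $1\le H=B^{O(1)}$.

The method maintains a convex subset of $\Delta$, initially $\Delta$ itself. At its center of gravity $\lambda$, it solves (2) accurately enough to obtain $\tilde g$ and $U_\lambda$ with

$$
\|\tilde g-g(x_\lambda)\|_\infty\le\varepsilon/2,\qquad0\le U_\lambda-\|x_\lambda-z\|\le\varepsilon.
$$

It then keeps the half-space $\{\nu':\langle\nu'-\lambda,\tilde g\rangle\ge0\}$, stopping if this functional vanishes on $\Delta$. The output $U$ is the least $U_\lambda$ found, so $U\ge d(z)$.

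Fix $\nu$, and put $\delta=\|x_\nu-z\|$ and $\gamma=\gamma_\nu(z)$. Every $\nu'$ in

$$
\Delta'=\nu+\frac{\varepsilon}{2H}(\Delta-\nu)
$$

has $\|x_{\nu'}-z\|\le\delta+\varepsilon$ and $\gamma_{\nu'}(z)\le\gamma+\varepsilon$.

Suppose that (5) fails. Then every queried $\lambda$ has $\|x_\lambda-z\|>\Psi(\delta+\varepsilon,\gamma+2\varepsilon)$. By (1),

$$
\langle F_{\nu'}(x_\lambda)-F_{\nu'}(x_{\nu'}),h(x_\lambda)-h(z)\rangle>\gamma+2\varepsilon,\qquad\forall\nu'\in\Delta'.
$$

By (6), $\langle\nu'-\lambda,g(x_\lambda)\rangle>\varepsilon$, and so $\langle\nu'-\lambda,\tilde g\rangle>0$. Thus the method never stops early, and every cut preserves $\Delta'$.

The relative volume of $\Delta'$ is $(\varepsilon/2H)^{m-1}$. A cut through the center of gravity retains at most a fraction $1-1/e$ of the volume [20]. This is a contradiction after $O(m\log(B/\varepsilon))$ steps.

For the variant, use the same cuts in the central-cut ellipsoid method [21, Theorem 3.2.1], with a facet of $\Delta$ as the cut whenever the center lies outside $\Delta$. The volume argument is unchanged. The last assertion follows from the continuity of $\Psi$. □

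### 4.2 NP-hardness below the threshold

**Lemma 4.2** *For every $\eta>0$ it is NP-hard, given an integer $N$ and rational matrices $P$ and $S$ with $m$ columns, where $S$ has $N^2$ rows, to distinguish the following cases:*

*(a) some $\lambda\in\Delta$ has $P\lambda=0$ and $S\lambda\in\{-1,1\}^{N^2}$;*

*(b) every $\lambda\in\Delta$ with $\|P\lambda\|_\infty\le1$ has $\|S\lambda\|\le\eta N$.*

*Proof* Apply Lemma 2.2 with a rational $\tau<\min\{1,\eta^2/6\}$. Let $V$ and $E$ be the vertex and edge sets. Index $\lambda$ by $V\times\Sigma$, and put $p_v(a)=|V|\lambda_{v,a}$. The rows of $P$ are the linear forms

$$
\frac1\tau\Big(\sum_ap_v(a)-\sum_i\lambda_i\Big),\qquad\frac1\tau\Big(p_w(b)-\sum_{a\in\pi_e^{-1}(b)}p_u(a)\Big),
$$

for $v\in V$, $e=(u,w)\in E$ and $b\in\Sigma$. For every edge $(u,w)$ and every $\omega\in\{-1,1\}^\Sigma$, consider the form $\sum_b\omega_bp_w(b)$. There are $N=|E|2^{|\Sigma|}$ such forms, and $S$ lists each of them $N$ times.

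A labeling that satisfies all edges gives (a), with $p_v$ the indicator of the label of $v$.

Suppose instead that no labeling satisfies more than a fraction $\tau$ of the edges, and let $\|P\lambda\|_\infty\le1$. Give each right vertex $w$ a label maximizing $p_w$. Label each left vertex $u$ at random, with probabilities proportional to $p_u$. The edge $(u,w)$ is satisfied with probability at least $(\max_bp_w(b)-\tau)/(1+\tau)$. Hence the average of $\max_bp_w(b)$ over the edges is at most $3\tau$. Averaging over $\omega$ gives

$$
\frac{\|S\lambda\|^2}{N^2}=\frac1{|E|}\sum_{(u,w)\in E}\sum_bp_w(b)^2\le3\tau(1+\tau)\le\eta^2.\qquad\square
$$

**Theorem 4.2** *Let $\mathcal F$ be effective, and let $\delta,\gamma,R$ be rational with $\gamma\ge0$ and $0<\delta\le R<\Psi(\delta,\gamma)$. Then $\mathrm{Gap}(\delta,\gamma,R)$ is NP-hard. This holds even when $T=0$, $C$ is a polyhedron, the $F_i$ differ only by constants, and every problem (2) splits into blocks of bounded dimension.*

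*Proof* Take a rational configuration $(G,h_0,\bar x,x',z_0)$ on $\mathbb R^p$ from Lemma 4.1(ii). Put

$$
a=G(x')-G(\bar x),\qquad\psi(y)=\langle a,y-h_0(\bar x)\rangle,\qquad\psi_1=\psi(h_0(x')). \tag{7}
$$

Then $\psi(h_0(z_0))=\gamma$. Also $x'\ne\bar x$, because $R\ge\delta$, and so $\psi_1>0$.

*Step 1: one block.* Choose a rational $\varepsilon>0$ with $\|x'-z_0\|^2+(\varepsilon\psi_1/\beta)^2\le\delta^2$. On $\mathbb R^p\times\mathbb R$ define

$$
\hat G(x,t)=(G(x)-G(\bar x),\alpha t),\qquad\hat h(x,t)=(h_0(x),\beta t),\qquad\hat z=(z_0,0). \tag{8}
$$

Consider the thin wedge $W=\{(y,s):|s|\le\varepsilon\psi(y)\}$, which contains $\hat h(\hat z)$. Let $\Lambda=\alpha\varepsilon\psi_1/\beta+1/\varepsilon$. For $\sigma\in\mathbb R$, let $\xi(\sigma)$ solve the scalar problem on $W$ with the couple $(\hat G-(0,\sigma\Lambda),\hat h)$. We claim that

$$
\xi(0)=(\bar x,0),\qquad\xi(\pm1)=(x',\pm\varepsilon\psi_1/\beta).
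$$

At the first point the mapping vanishes. At the other two it equals $(a,\mp1/\varepsilon)$, and

$$
\big\langle(a,\mp1/\varepsilon),\ (y,s)-(h_0(x'),\pm\varepsilon\psi_1)\big\rangle=\psi(y)\mp s/\varepsilon\ge0,\qquad\forall(y,s)\in W.
$$

All three points are feasible, so the claim follows. The last formula also shows that $\xi(\pm1)$ has slack exactly $\gamma$ at $\hat z$. By the choice of $\varepsilon$, $\|\xi(\pm1)-\hat z\|\le\delta$. Adding the inequalities that define $\xi(\sigma)$ and $\xi(0)$ gives

$$
\|\xi(\sigma)-\xi(0)\|\le(\Lambda l/\mu)|\sigma|. \tag{9}
$$

*Step 2: the instance.* Fix $\eta>0$ with $\|\bar x-z_0\|-\Lambda l\eta/\mu>R$. All choices so far are independent of the input. Given $P$ and $S$ from Lemma 4.2, use variables $x_1,\dots,x_{N^2}\in\mathbb R^{p+1}$ and a vector $w$ with one entry for each row of $P$. Set

$$
F_i=\Big(\big(N^{-1}[\hat G(Nx_j)-(0,S_{ji}\Lambda)]\big)_j,\ \alpha(w-RP_{\cdot i})\Big),\qquad h=\Big(\big(N^{-1}\hat h(Nx_j)\big)_j,\ \beta w\Big).
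$$

Let $C$ be the product of $N^2$ copies of $W/N$ and the whole $w$-space, and let $z=(\hat z/N,\dots,\hat z/N,0)$. This problem belongs to $\mathcal F$, has polynomial size, and has the solutions

$$
x_\lambda=\Big(\big(N^{-1}\xi((S\lambda)_j)\big)_j,\ RP\lambda\Big).
$$

*Step 3: the two cases.* For the weight in case (a), each block contributes at most $\delta^2/N^2$ to $\|x_\lambda-z\|^2$ and exactly $\gamma/N^2$ to the slack. The variable $w$ contributes nothing. Hence the instance is Near.

In case (b), let $\lambda\in\Delta$. If $\|P\lambda\|_\infty>1$, then $\|x_\lambda-z\|>R$. Otherwise (9) and the triangle inequality give

$$
\|x_\lambda-z\|\ge\|\bar x-z_0\|-\frac{\Lambda l}{\mu}\frac{\|S\lambda\|}{N}>R.
$$

The solution set is compact, so the instance is Far. □

### 4.3 An unconditional lower bound

Now let the method know all data except $C$. A *query* specifies a continuous strongly monotone mapping $\Phi$ and a finite convex function $f$. Its answer is the unique $u\in C$ with

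$$
\langle\Phi(u),y-u\rangle+f(y)-f(u)\ge0,\qquad\forall y\in C.
$$

Every generalized $f$-projection onto $C$ and every problem (2) costs one query.

**Theorem 4.3** *Let $\mathcal F$ be admissible, $\gamma>0$ and $0<\delta\le R<\Psi(\delta,\gamma)$. There is a $c>0$ such that, for every even $m$, any randomized method that solves $\mathrm{Gap}(\delta,\gamma,R)$ with error probability at most $1/3$ needs at least $e^{cm}/3$ queries in the worst case. This holds with $T=0$ in dimension $m/2+O(1)$.*

*Proof* Choose $\gamma_1\in(0,\gamma)$ with $R<\Psi(\delta,\gamma_1)$. Take a configuration $(G,h_0,\bar x,x',z_0)$ of value $\gamma_1$ from Lemma 4.1(ii). Use the notation (7) and (8), now with $t\in\mathbb R^N$ and $m=2N$. Fix $\varepsilon>0$ and $\eta\in(0,1)$ such that

$$
\|x'-z_0\|^2+\varepsilon^2/\beta^2\le\delta^2,\qquad\gamma_1+\psi_1\eta/(1-\eta)\le\gamma.
$$

Put $\sigma=\psi_1/(\varepsilon(1-\eta))$ and $\Lambda=\alpha\varepsilon/\beta+\sigma$. The criteria are $\hat G-(0,b_i)$, where the $b_i$ are the $2N$ vectors $\pm\Lambda\sqrt N\,e_j$. The convex hull of the $b_i$ contains the ball of radius $\Lambda$.

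Let $Y=\operatorname{conv}\{h_0(\bar x),h_0(x'),h_0(z_0)\}$, on which $\psi\ge0$. For a unit vector $v\in\mathbb R^N$ define

$$
C_0=Y\times\{s:\|s\|\le\eta\varepsilon\},\qquad p_v=(h_0(x'),\varepsilon v),\qquad C_v=\operatorname{conv}(C_0\cup\{p_v\}).
$$

On $C_0$ every solution has first component $\bar x$, so the instance with the point $\hat z$ is Far.

On $C_v$, choose $\lambda$ with $\sum\lambda_ib_i=\Lambda v$. At $\xi=(x',\varepsilon v/\beta)$ we have $\hat h(\xi)=p_v$ and $F_\lambda(\xi)=(a,-\sigma v)$. For $(y,s)\in C_0$,

$$
\langle F_\lambda(\xi),(y,s)-p_v\rangle=\psi(y)-\psi_1+\sigma(\varepsilon-\langle v,s\rangle)\ge0.
$$

Hence $x_\lambda=\xi$. Its slack at $\hat z$ is $\gamma_1-\psi_1+\sigma\varepsilon\le\gamma$, so this instance is Near.

Let $u=(y,s)$ be the answer to a query on $C_0$. There is an $(n_1,n_2)\in\Phi(u)+\partial f(u)$ whose negative is normal to $C_0$ at $u$. Thus $\langle n_1,h_0(x')-y\rangle\ge0$ and $n_2=-\theta s$ with $\theta\ge0$, where $\theta=0$ unless $\|s\|=\eta\varepsilon$. If $\langle s,v\rangle\le\eta\|s\|$, it follows that $\langle(n_1,n_2),p_v-u\rangle\ge0$. In that case $u$ is also the answer on $C_v$.

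For fixed $s$ and uniformly random $v$, the event $\langle s,v\rangle>\eta\|s\|$ has probability at most $e^{-N\eta^2/2}$ [22, Lemma 2.2]. The run on $C_0$ does not depend on $v$. With $Q$ queries and the same random bits, the runs on $C_0$ and $C_v$ therefore differ with probability at most $Qe^{-N\eta^2/2}$. This probability must be at least $1/3$, which proves the claim with $c=\eta^2/4$. □

### 4.4 Explicit thresholds

**Corollary 1** *The threshold has the following values.*

*(i) For all couples satisfying (A), with $\mu\le Ll$, one has $\Psi=\Psi_0$. Thus the gap function $r$ attains the threshold.*

*(ii) For $h=\mathrm{id}$ and gradients of $\mu$-strongly convex, $L$-smooth functions,*

$$
\Psi(\delta,\gamma)=
\begin{cases}
\sqrt{\dfrac{(L+\mu)\big(4\gamma+(L+\mu)\delta^2\big)}{4\mu L}}, & 4\mu\gamma\le(L^2-\mu^2)\delta^2,\\[3mm]
\dfrac{\delta+\sqrt{\delta^2+4\gamma/\mu}}{2}, & \text{otherwise}.
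\end{cases}
$$

*(iii) For $\mu$-strongly monotone $L$-Lipschitz mappings, $h=\mathrm{id}$, $T=0$ and $K(x)=c(x)+C$, where $c$ is $k$-Lipschitz and $k<\mu/L$,*

$$
\Psi(\delta,0)=\frac{\delta}{\sin\big(\arcsin(\mu/L)-\arcsin k\big)}.
$$

*Let all parameters be rational, with $\gamma=0$ in (iii). On affine problems with $T=0$ and polyhedral $C$, the task $\mathrm{Gap}(\delta,\gamma,R)$ is then solvable in polynomial time if $R>\Psi(\delta,\gamma)$, and is NP-hard if $\delta\le R<\Psi(\delta,\gamma)$.*

*Proof* Write $u=x-x'$, $w=x-z$ and $t=\|w\|$.

(i) Lemma 4.1 gives $\Psi\le\Psi_0$. In the plane take $h=l\cdot\mathrm{id}$, and let $G=A$ be $L$ times the rotation through $\arccos(\mu/(Ll))$. The choice $u=w-\delta A^{\mathsf T}w/(Lt)$ has value $\mu t^2-Ll\delta t$. Taking $t=\Psi_0$ gives equality.

(ii) We can write $G(x)-G(x')=Au$ with $A$ symmetric and $\mu I\preceq A\preceq LI$: mollify, average the Hessian along the segment, and pass to a limit. The minimum of $\langle Au,w\rangle$ over $\|u-w\|\le\delta$ is $\langle Aw,w\rangle-\delta\|Aw\|$.

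Put $s=\|Aw\|/t\in[\mu,L]$. Since $(A-\mu I)(LI-A)\succeq0$,

$$
(L+\mu)\langle Aw,w\rangle\ge(s^2+\mu L)t^2.
$$

Equality holds for $A=\operatorname{diag}(\mu,L)$, for which every $s\in[\mu,L]$ occurs. The least value is therefore

$$
\min_{\mu\le s\le L}\Big\{\frac{s^2+\mu L}{L+\mu}t^2-\delta ts\Big\}.
$$

For $\delta\le t\le\delta(L+\mu)/(2\mu)$ this equals $\mu Lt^2/(L+\mu)-(L+\mu)\delta^2/4$. For larger $t$ it equals $\mu t(t-\delta)$. It increases on $[\delta,\infty)$ from a nonpositive value, and equating it to $\gamma$ gives the formula.

(iii) The couples are $(G,\mathrm{id}-c)$, with modulus $\mu-kL$. Let $t>\delta$, and consider the vectors

$$
G(x)-G(x'),\qquad u,\qquad w,\qquad w-c(x)+c(z).
$$

The angles between consecutive vectors are at most $\arccos(\mu/L)$, $\arcsin(\delta/t)$ and $\arcsin k$. A nonpositive value forces their sum to be at least $\pi/2$, which gives the upper bound.

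All three angles are attained in the plane with the same orientation. Take $G$ to be $L$ times the rotation through $\arccos(\mu/L)$, and $\mathrm{id}-c$ to be $\sqrt{1-k^2}$ times the rotation through $-\arcsin k$. Obtain $u$ by rotating $w$ through $\arcsin(\delta/t)$ and multiplying by $\sqrt{1-\delta^2/t^2}$.

In each case the linear members, with $h=l\cdot\mathrm{id}$ in (i), form an admissible class with the same value of $\Psi$. This class is effective, since each relevant set of matrices is either a rational point or a convex set with nonempty interior (among symmetric matrices in (ii)). Theorem 4.2 gives the hardness. For affine data, (2) reduces to a monotone linear complementarity problem, which is solvable in polynomial time [23]. Theorem 4.1 gives the algorithm. □

## 5 Error bounds for two criteria

The lower bounds above use many criteria. We now show that the square root in (3) cannot be avoided even for two.

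Call an instance *normalized bicriteria* if $m=2$, $h=\mathrm{id}$, $T=0$ and $F_i(x)=x-c_i$, where $C$ is a polytope given by inequalities, $z\in C$, all data are rational, and $C,c_1,c_2$ lie in the unit ball of $\mathbb R^n$. Its solution set is the projection of the segment $[c_1,c_2]$ onto $C$.

**Theorem 5.1** *On normalized bicriteria instances, $d(z)\le r(z)\le3\sqrt{d(z)}$. Let $\theta>1/2$ and let $s$ be a positive integer. Unless P = NP, no polynomial-time computable $U$ satisfies*

$$
d(z)\le U\le2^{n^s}d(z)^\theta
$$

*on all such instances.*

*Proof* Here $\gamma_\lambda(z)\le2\|z-x_\lambda\|$ and $d(z)\le2$. The first assertion follows from Theorem 3.2 and (3).

For the second we reduce from Subset Sum. Given positive integers $a_1,\dots,a_p$ and an integer $0<b<A:=\sum a_i$, one asks whether $\langle a,u\rangle=b$ for some $u\in\{0,1\}^p$.

Write $\chi_i=\min\{u_i,1-u_i\}$. Let $Q$ be the polytope of all $(v,y,u,w)$ with

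$$
0\le v_i\le\chi_i,\qquad y=\langle a,u\rangle-b,\qquad\max\{0,u_i+u_j-1\}\le w_{ij}\le1\quad(j<i).
$$

In particular, $u\in[0,1]^p$. Define the affine functions

$$
X=\sum_i9^iu_i,\qquad Y=\sum_i81^iu_i+2\sum_{j<i}9^{i+j}w_{ij},\qquad E_t=Y-2tX+t^2.
$$

On $Q$ we have $u_iu_j-w_{ij}\le\chi_i$ and $u_i(1-u_i)\ge\chi_i/2$. Since $\sum_{j<i}9^j\le9^i/8$,

$$
E_t\ge Y-X^2\ge\sum_i81^i\Big(\frac12-\frac14\Big)\chi_i\ge\sum_i\chi_i.
$$

Let $u^0\in\{0,1\}^p$ and $t=X(u^0)$. The minimum of $E_t$ over $w$ is a convex function of $u$. It vanishes at $u^0$, with $w^0_{ij}=u^0_iu^0_j$, and it is at least $\|u-u^0\|_1$ near $u^0$. Convexity therefore gives

$$
E_t\ge\|u-u^0\|_1\quad\text{on }Q. \tag{10}
$$

For $0<\varepsilon\le1/((1+A)p)$, put

$$
C=\{(\varepsilon v,\varepsilon y,2\varepsilon^2u,2\varepsilon^2w):(v,y,u,w)\in Q\},\qquad c(t)=(\varepsilon\mathbf 1,\,0,\,-\nabla_{(u,w)}E_t).
$$

The map $c$ is affine. Let $c_1=c(0)$ and $c_2=c(X(\mathbf 1))$. Let $z$ correspond to $v=0$, $y=0$, $u=(b/A)\mathbf 1$ and $w=\mathbf 1$. Projecting $c(t)$ onto $C$ amounts to minimizing

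$$
J_t=\tfrac12\|v\|^2-\sum_iv_i+\tfrac12y^2+2E_t+2\varepsilon^2\|(u,w)\|^2
$$

over $Q$.

Suppose that the Subset Sum instance has no solution. At a minimizer of any $J_t$ we have $v_i=\chi_i$, because $J_t$ decreases in $v_i$. Either some $v_i\ge1/(2A)$, or rounding $u$ changes $\langle a,u\rangle$ by at most $1/2$, in which case $|y|\ge1/2$. Hence $d(z)\ge\varepsilon/(2A)$.

Suppose that it has a solution $u^0$, and take $t=X(u^0)$. Then $J_t(0,0,u^0,w^0)\le2p^2\varepsilon^2$. By (10) and $v_i\le|u_i-u_i^0|$, we have $J_t\ge\|u-u^0\|_1$ on $Q$. The minimizer therefore satisfies $\|v\|+|y|\le2(1+A)p^2\varepsilon^2$, and

$$
d(z)\le2(1+A)p^2\varepsilon^3+2p\varepsilon^2\le4p\varepsilon^2.
$$

Divide $C,c_1,c_2,z$ by an integer $D=2^{O(p)}$ to normalize the instance. Let $N$ be the length of the Subset Sum input, so that $n=O(N^2)$, and choose $\varepsilon=2^{-N^{2s+2}}$. The construction has polynomial size. Since $2\theta>1$, for large $N$ we have

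$$
2^{n^s}\big(4p\varepsilon^2/D\big)^\theta<\varepsilon/(2AD).
$$

Thus $U$ decides Subset Sum. □

**Remark 5.1** In particular, unless P = NP, no polynomial-time computable function lies between fixed positive multiples of $d(z)^2$ on these instances. For one criterion, the D-gap function has this property.

## 6 Concluding remarks

For every admissible class, the quantity (1) separates the error bounds obtainable from polynomially many scalar subproblems from those that need exponentially many, when the slack bound is positive. For effective classes, improving on it is NP-hard, including at zero slack. One method attains the threshold for all classes, and an explicit gap function attains it for the full class (A).

These are worst-case statements over constraint sets, with the number of criteria unrestricted, and they leave the equality $R=\Psi(\delta,\gamma)$ undecided in general. For moving sets other than translates, Theorem 3.2 gives an error bound under (B), but we have not shown that its dependence on $q$ is optimal.
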